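# The Price of Parsimony in POMDPs: A log* Threshold for Error Bounded Pruning with Five States

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounded value iteration for POMDPs repeatedly replaces a set of $N$ vectors by an $\epsilon$-parsimonious subset, one that loses at most $\epsilon$ at every belief. We ask how close an efficient pruning routine can come to the smallest such subset if it may also overshoot $\epsilon$. We show that with five states it is NP-hard to stay within constant factors in both size and error. Assuming that NP has no randomized quasi-polynomial algorithms, we also determine the tradeoff for five states. For fixed $j$, error $j\epsilon$ costs a size factor of $(\log^{(j)}N)^{1\pm o(1)}$, where $\log^{(j)}$ is the $j$-fold logarithm. A constant size factor costs an error factor of $(1\pm o(1))\log^*N$. The upper bounds come from a randomized algorithm that works for any number of states. The lower bounds come from a recursive arrangement of rectangles in the plane, and they also apply to Pareto sets with five objectives.

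## 1 Introduction

The value function of a finite-horizon partially observable Markov decision problem (POMDP) is the upper envelope of a finite set of vectors. The cost of each dynamic programming step grows with the number of vectors kept at the previous one. Planners that must guarantee solution quality therefore need sets that are both small and accurate.

Expected Value Approximation (EVA) [Varakantham *et al.*, 2007] addresses this need by pruning every set to an $\epsilon$-parsimonious subset. Its authors single out the efficient computation of this subset as the central problem. Their heuristic guarantees the error, but comes with no bound on size. Geometric methods [Clarkson, 1993] guarantee the error and a size within a logarithmic factor of the minimum.

A planner rarely cares about the exact value of $\epsilon$, however. EVA's overall error bound is $2\epsilon|\Omega|T$, for observation set $\Omega$ and horizon $T$, so overshooting $\epsilon$ by a constant factor changes little. One could hope that this freedom buys sets of nearly minimum size, at least when there are few states.

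We determine how much it buys. On the positive side, with $d$ states, a randomized algorithm achieves error $j\epsilon$ with $O(d\log^{(j)}N)$ times the minimum number of vectors for error $\epsilon$. Doubling the error thus reduces the dependence on $N$ to $\log\log N$, and error $\epsilon\log^*N$ removes it. On the negative side, we prove three results for five states:

(a) Achieving any constant factors in both error and size is NP-hard.

(b) For fixed $j\ge1$ and $\delta>0$, no efficient algorithm combines a fixed error factor below $j+1$ with size factor $(\log^{(j)}N)^{1-\delta}$.

(c) No efficient algorithm combines a constant size factor with error factor $(1-\delta)\log^*N$.

Results (b) and (c) assume that NP has no randomized quasi-polynomial algorithms. All the results concern a single pruning operation on an explicitly listed set of vectors.

A $\log^*$ threshold is known for the asymmetric $k$-center problem [Chuzhoy *et al.*, 2005], but that lower bound does not apply in fixed dimension [Diakonikolas and Yannakakis, 2009]. Our main technique, the *rectangle tower*, nests any number of hard covering problems in a single plane. This keeps the number of states at five however large the error factor becomes.

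## 2 Background: Pruning and Label Cover

Let $\Delta$ be the simplex of beliefs over $d$ states. For a finite set $U\subset\mathbb Q^d$ write $U(b)=\max_{u\in U}u\cdot b$, and let $N=|U|\ge 2$. A subset $V\subseteq U$ is *$\epsilon$-parsimonious* if $V(b)\ge U(b)-\epsilon$ for all $b\in\Delta$. Let $\mathrm{opt}(\epsilon)$ be the least size of such a subset. Every $U$ arises in a POMDP: take horizon one and one action per vector.

A *$(\sigma,\rho)$-pruner* takes $U$ and $\epsilon$ and returns a $\sigma\epsilon$-parsimonious subset of size at most $\rho\cdot\mathrm{opt}(\epsilon)$. It may be randomized and must run in expected polynomial time.

Logarithms are to base two. We set $\log^{(0)}N=N$ and $\log^{(j)}N=\max\{1,\log\log^{(j-1)}N\}$. The least $j$ with $\log^{(j)}N=1$ is $\log^*N$.

**Label Cover:** An instance $G$ is a bipartite graph with a label set $[R]$ and a set of accepted label pairs on each edge. Its value $\mathrm{val}(G)$ is the largest fraction of edges accepted under one labeling of the vertices. We use the following consequence of the PCP and parallel repetition theorems [Arora *et al.*, 1998; Raz, 1998; Feige, 1998].

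**Fact 1** *For every integer $s\ge2$, a 3SAT formula of size $n$ can be converted in time $n^{O(\log s)}$ into a label cover instance $G$ on a regular graph with equal sides. The degree and the number of labels depend only on $s$ and are at most $s^{O(1)}$. If the formula is satisfiable then $\mathrm{val}(G)=1$. Otherwise $\mathrm{val}(G)\le1/s$.*

The usual instance, the repeated clause–variable game of 3SAT-5, is biregular. Replacing each vertex by as many copies as its degree makes it regular and preserves its value.

## 3 Iterated Sampling

An optimal $\epsilon$-parsimonious set approximates every subset $W\subseteq U$. Algorithm 1 uses this to approximate $W$ with an overhead that is logarithmic in $|W|/\mathrm{opt}(\epsilon)$. Applying it to its own output takes another logarithm and spends another $\epsilon$. The parameter $m$ is a guess for $\mathrm{opt}(\epsilon)$.

**Algorithm 1** COVER$(W,U,\epsilon,m)$

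1. Give every $u\in U$ weight 1. Set $Q\leftarrow W$ and $W'\leftarrow\emptyset$.
2. While $|Q|>dm$:
   - Draw a sample $V$ of $8dm$ vectors from $U$, independently and in proportion to weight.
   - For each $q\in Q$, use linear programming to find the lexicographically first belief $b_q$ maximizing $q\cdot b-V(b)$. Call $q$ *served* if the maximum is at most $\epsilon$. Let $C_q=\{u\in U:u\cdot b_q\ge q\cdot b_q-\epsilon\}$.
   - If some $C_q$ has at most a $1/(2m)$ share of the total weight, double the weights in one such set.
   - Otherwise, if at least half of $Q$ is served, add $V$ to $W'$ and delete the served vectors from $Q$.
3. Return $W'\cup Q$.

**Proposition 1** *For every $j\ge1$ and any number $d$ of states, there is a $(j,\,128\,d\log^{(j)}N)$-pruner. There is also a $(\log^*N,\,128\,d)$-pruner.*

**Proof.** The envelope of the output of COVER is at least $W(b)-\epsilon$ everywhere, since every vector of $W$ is served or kept. Applying COVER $j$ times, starting from $U$, therefore gives a $j\epsilon$-parsimonious set.

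*Progress.* Fix $q$. The program defining $b_q$ maximizes $q\cdot b-t$ over $\Delta\times\mathbb R$ subject to $t\ge v\cdot b$ for $v\in V$. It has dimension $d$, so at most $d$ of these constraints determine its lexicographic optimum. Among $8dm+1$ draws, at most $d$ can therefore violate the optimum of the others. By symmetry, the expected weight share of $\{u:u\cdot b_q>V(b_q)\}$ is at most $d/(8dm+1)$.

If $q$ is not served, this set contains $C_q$. So the probability that $q$ is unserved and $C_q$ has share above $1/(2m)$ is less than $1/4$. With probability at least $1/2$, this happens for at most half of $Q$. The iteration then either doubles a set or halves $Q$.

*Doublings.* Suppose $m\ge\mathrm{opt}(\epsilon)$. An optimal set meets every $C_q$. After $t$ doublings one of its members has weight at least $2^{t/m}$, while the total weight is at most $Ne^{t/(2m)}$. Hence $t\le6m\ln N$.

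We start with $m=1$, and restart the whole procedure with $m+1$ whenever a call exceeds this number of doublings. Then $m\le\mathrm{opt}(\epsilon)$ throughout, and the expected time is polynomial in $j$ and the input size.

*Size.* If $|W|\le128\,dm\lambda$ with $\lambda\ge1$, then $Q$ is halved at most $8+\log\lambda$ times. The output has size at most
$$dm(65+8\log\lambda)\le128\,dm\max\{1,\log\lambda\}.$$
Induction from $\lambda=N$ proves the first claim, and $j=\log^*N$ gives the second. ■

## 4 Rectangle Towers

To match Proposition 1 we build layers of rectangles from a 3SAT formula. If the formula is satisfiable, each layer is cheaply covered by the next. If it is not, the bottom layer has no cheap cover even when all layers may be used together.

A *grid* of size $M$ has $M$ columns and $M$ rows. Both are indexed by all strings of one fixed format, in which each digit has its own range of at least two values. A *rectangle* is the set of cells whose column and row begin with two given prefixes. A *transversal* is a set of cells with exactly one in each row and each column.

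A *tower* of height $j$ consists of a grid, indexed families of rectangles $L_0,\dots,L_j$, and a set of *admissible* cells. The members of $L_0$ are single admissible cells, called *points*. Fix an integer $\beta\ge1$ for the rest of this section. We use three properties of towers.

1. The tower has *degree* $D$ if every row has at most $D$ admissible cells.
2. It has *cost* $c$ if there are $H_i\subseteq L_i$, for $1\le i\le j$, of total size at most $cM$, such that every member of $L_{i-1}$ is contained in a member of $H_i$.
3. It is *$\gamma$-evasive* if the following holds for every family $H\subseteq L_0\cup\dots\cup L_j$. There is a transversal of admissible cells, none covered by $H$, in which the fraction of non-points is at most
$$\gamma+\frac{|H|}{\beta M}.$$

In a $\gamma$-evasive tower, covering all points takes at least $(1-\gamma)\beta M$ rectangles. We ask for a whole transversal because transversals are permutations, and composing permutations preserves the uniform distribution.

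### 4.1 Blocks and Label Codes

The *block* of size $2r$ is an $r\times r$ array of $2\times2$ squares. Its points are the two diagonal cells of each square.

**Proposition 2** *For every set $F$ of points of the block, some transversal avoids $F$ and has at most an $|F|/r^2$ fraction of non-points.*

**Proof.** The $r$ cyclic diagonals of the array partition the squares. On one of them, at most $|F|/r$ squares meet $F$. Take the off-diagonal cells of those squares and the diagonal cells of its other squares. ■

Take $r=2\beta$, index rows and columns by a single digit, and make every cell admissible. This gives a tower $\mathcal T_0$ of height 0, with size and degree $4\beta$. It has cost 0 and is 0-evasive.

**Proposition 3** *Let $R\ge2$ and $h=\lceil\log R\rceil$. In time $2^{O(k)}\mathrm{poly}(R)$ one can find sets $S_1,\dots,S_R\subseteq[k]$, each of size at most $h$, such that every $T\subseteq[k]$ with $|T|\le k/2$ contains $S_a$ for at most $k+1$ labels $a$.*

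**Proof.** Let $\Phi=\sum_{|T|\le k/2}2^{n(T)}$, where $n(T)$ counts the sets chosen so far that lie in $T$. Initially $\Phi\le2^k$. A set formed by $h$ independent uniform elements lies in $T$ with probability at most $1/R$. So some choice of the next set multiplies $\Phi$ by at most $1+1/R$, and exhaustive search finds one. At the end $\Phi\le e2^k<2^{k+2}$. ■

### 4.2 Adding a Layer

Let $\mathcal T$ be a tower of size $M$ and degree $D\ge4\beta$. Put
$$k=4D\lceil\log D\rceil .$$
Apply Fact 1 to the formula with $s=k^4$. Let $G$ be the resulting instance, with $\nu$ vertices per side and degree $g$. Take the sets $S_a$ from Proposition 3. Since $h=O(\log k)$, we have $hD/k\le c_0$ for an absolute constant $c_0$.

We build a tower $\mathcal T'$, one layer higher, in four steps.

**Step 1: The coarse grid.** A coarse column and a coarse row are strings
$$x_1\cdots x_k\;v\;x_{k+1}\cdots x_{2k}
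\qquad\text{and}\qquad
y_{2k}\cdots y_{k+1}\;u\;y_k\cdots y_1 .$$
Here each $x_i$ is a column of $\mathcal T$, each $y_i$ is a row of $\mathcal T$, $u$ is a left vertex of $G$, and $v$ is a right vertex. The coarse grid has size $M^\circ=\nu M^{2k}$. A coarse cell is admissible if $uv$ is an edge and every $(x_i,y_i)$ is admissible in $\mathcal T$.

**Step 2: Switches.** A *switch* at position $i\in[2k]$ is a choice of the column prefix preceding $x_i$ and the row prefix preceding $y_i$. If $i\le k$, it specifies $u$ and not $v$. If $i>k$, it specifies $v$ and not $u$. Each position has $M^\circ/M$ switches, for a total of $Z=2kM^\circ/M$.

Place a copy of $\mathcal T$ in every switch, by appending the prefixes of each rectangle to those of the switch. The copies of $L_t$ form the new layer $L'_{t+1}$. In particular, old points become rectangles of $L'_1$.

**Step 3: Marked cells.** For an admissible coarse cell define
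$$T=\{i\in[k]:(x_i,y_i)\notin L_0\},\qquad T'=\{i\in[k]:(x_{k+i},y_{k+i})\notin L_0\}.$$
Mark the cell if the edge $uv$ accepts no pair $(a,a')$ with $S_a\subseteq T$ and $S_{a'}\subseteq T'$.

**Step 4: Refinement.** Append a last digit with $k/2$ values to columns and rows. This splits every coarse cell into a block with $r=k/4\ge2\beta$. A cell is admissible if its coarse cell is. The new points $L'_0$ are the block points within marked coarse cells.

The new size and degree are
$$M'=\tfrac k2\,M^\circ=\tfrac14ZM,\qquad D'=\tfrac k2\,g\,D^{2k}.\tag{1}$$
The degree does not depend on the size of the formula, so neither does the next value of $k$.

**Proposition 4** *If the formula is satisfiable and $\mathcal T$ has cost $c$, then $\mathcal T'$ has cost $4(c+c_0)$.*

**Proof.** In every switch, take the copies of the old families $H_t$. These supply $H'_2,H'_3,\dots$ and have total size at most $ZcM$.

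Fix a labeling $a(\cdot)$ accepted on all edges. Select a switch at position $i\le k$ if $i\in S_{a(u)}$, and a switch at position $k+i$ if $i\in S_{a(v)}$. Let $H'_1$ consist of all copies of old points in selected switches. At most an $h/k$ fraction of the switches is selected, and $|L_0|\le DM$. Hence $|H'_1|\le c_0ZM$.

In a marked cell, $S_{a(u)}\not\subseteq T$ or $S_{a(v)}\not\subseteq T'$. So the cell lies in the copy of an old point in a selected switch. Thus $H'_1$ covers $L'_0$. The total size is at most $(c+c_0)ZM=4(c+c_0)M'$. ■

**Proposition 5** *If the formula is unsatisfiable and $\mathcal T$ is $\gamma$-evasive, then $\mathcal T'$ is $(4\gamma+1/\beta)$-evasive.*

**Proof.** Split a given family $H$ into its new points $H^0$ and the rest $H^+$. For a switch $S$, let $H_S$ be the part of $H^+$ in its copy of $\mathcal T$. Let $\Pi_S$ be the transversal of $\mathcal T$ that evasiveness provides for $H_S$.

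*Routes.* For $0\le i\le2k$ write
$$z_i=(x_1,\dots,x_i,y_{i+1},\dots,y_{2k}).$$
Start from any middle word $z=z_k$.

- Given a left vertex $u$, process $i=k,k-1,\dots,1$. The pair $(z_i,u)$ determines the switch $S$ at position $i$. Choose $y_i$ so that $(x_i,y_i)\in\Pi_S$. This determines $z_{i-1}$.
- Given a right vertex $v$, process $i=k+1,\dots,2k$. The pair $(z_{i-1},v)$ determines the switch $S$ at position $i$. Choose $x_i$ so that $(x_i,y_i)\in\Pi_S$. This determines $z_i$.

For an edge $uv$, the two halves form an admissible coarse cell, which we call the *route* of $(z,uv)$. No member of $H^+$ covers it, because it follows $\Pi_S$ in every switch $S$ that contains it. Its set $T$ depends only on $(z,u)$, and its set $T'$ only on $(z,v)$.

*Most routes are marked.* Choose $z$ and the edge $uv$ uniformly and independently. By regularity, $u$ and $v$ are each uniform. For a fixed vertex, every step above is a bijection on words. At each position the route therefore visits a uniform switch $S$ and a uniform cell of $\Pi_S$. Consequently
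$$\mathbb E\big[|T|+|T'|\big]\le2k\Big(\gamma+\frac{|H^+|}{\beta MZ}\Big).$$
Call a route *light* if $|T|+|T'|\le k/2$. By Markov's inequality and (1), the probability that it is not light is at most $4\gamma+|H^+|/(\beta M')$.

Now fix $z$. Give each vertex the list of labels $a$ for which $S_a$ lies in that vertex's set $T$ or $T'$. Label it uniformly from this list, or arbitrarily if the list is empty. If the route of $uv$ is light and unmarked, both lists have at most $k+1$ labels and they contain an accepted pair. The edge is then accepted with probability at least $(k+1)^{-2}$. So the fraction of such edges is at most
$$(k+1)^2\,\mathrm{val}(G)\le(k+1)^2/k^4\le1/\beta .$$
Altogether, a random route is unmarked with probability at most
$$4\gamma+\frac1\beta+\frac{|H^+|}{\beta M'}.\tag{2}$$

*The transversal.* The edges of a regular bipartite graph split into perfect matchings. Choose a matching on which the bound (2) still holds, and take its routes for all $z$. The row $(z_0,u)$ is a bijective function of $(z,u)$, and the column $(z_{2k},v)$ is a bijective function of $(z,v)$. These routes therefore form a transversal of the coarse grid.

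Refine each marked route by Proposition 2, avoiding $H^0$. Refine each unmarked route by any transversal of its block. The fraction of non-points exceeds (2) by at most
$$\frac{|H^0|}{r^2M^\circ}\le\frac{|H^0|}{\beta M'},$$
since $M'=2rM^\circ$ and $r\ge2\beta$. ■

Let $\mathcal T_j$ be the result of adding $j$ layers to $\mathcal T_0$. Write $M_j$ and $D_j$ for its size and degree, and $k_j=4D_j\lceil\log D_j\rceil$. For $\beta\ge4^j$, Propositions 4 and 5 give the following gap.

- If the formula is satisfiable, $\mathcal T_j$ has cost $2c_04^j$.
- If it is unsatisfiable, $\mathcal T_j$ is $\gamma$-evasive with $\gamma=(4^j-1)/(3\beta)<1/3$. Covering its points then takes more than $\beta M_j/2$ rectangles.

By induction $\mathcal T_j$ has at most $2M_j^2$ rectangles, because $2M^2Z=8MM'\le M'^2$.

## 5 Lower Bounds

We now turn towers into vectors (Section 5.1), derive the hardness results (Section 5.2), and transfer them to Pareto sets (Section 5.3).

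### 5.1 From Towers to Vectors

Each rectangle becomes a vector that is heavily penalized at the points outside it. Each layer lies slightly less than $\epsilon$ below the preceding one, and a constant vector lies below the last.

**Proposition 6** *Given a tower of height $j$ and size $M$, and a number $1\le\sigma<j+1$, one can efficiently construct $U\subset\mathbb Q^5$ and $\epsilon>0$ such that:*

1. *if the tower has cost $c$, then $\mathrm{opt}(\epsilon)\le(c+9)M$;*
2. *the points of the tower can be covered by $\mathrm{opt}(\sigma\epsilon)$ of its rectangles.*

*For fixed $j$ and $\sigma$, the entries and $\epsilon$ can be taken to be integers of magnitude polynomial in $|U|$.*

**Proof.** Choose a positive integer $K$ with $(j+1)K>\sigma(K+6)$. Put $\epsilon=K+6$ and $\Gamma=(j+1)K+1$.

*Coordinates.* Let the strings have $\ell$ digits, with digit $t$ ranging over $\{0,\dots,m_t-1\}$. Set $w_\ell=1$ and $w_{t-1}=\Gamma m_tw_t$. A prefix $\pi=(\pi_1,\dots,\pi_t)$ has width $w_\pi=w_t$ and anchor $a_\pi=\sum_{i\le t}\pi_i\Gamma w_i$.

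By telescoping, the anchor of any extension of $\pi$ lies in $[a_\pi,a_\pi+w_\pi)$. If a full string $x$ does not extend $\pi$, then the first digit at which they differ gives
$$|a_x-a_\pi|\ge(\Gamma-1)w_\pi.\tag{3}$$

For a belief $b$ over five states put
$$X_1=4w_0b_1,\quad X_2=4w_0^2b_2,\quad Y_1=4w_0b_3,\quad Y_2=4w_0^2b_4 .$$
We identify an affine function of $b$ with the vector of its five corner values. Define
$$q_\alpha=X_2-2\alpha X_1+\alpha^2,\qquad \phi_\pi=q_{a_\pi}/w_\pi^2,$$
and define $q'_\alpha$ and $\phi'_\pi$ in the same way from $Y_1,Y_2$.

*Vectors.* The set $U$ has three kinds of members.

- A rectangle $P\in L_i$ with column prefix $\pi$ and row prefix $\tau$ gives $v_P=(j-i)K-\phi_\pi-\phi'_\tau$.
- The *floor* is the constant $-K$.
- For every prefix $\pi$ and $\alpha\in\{a_\pi,a_\pi+w_\pi\}$ there are two *walls*, $-K-Bq_\alpha$ and $-K-Bq'_\alpha$. Here $B$ is the least positive integer for which $B-K$ is at least every entry of every $v_P$.

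There are fewer than $2M$ prefixes, so the floor and walls number at most $9M$.

*Part 1.* Keep the floor, the walls, and the vectors of $H_1,\dots,H_j$. If one of the functions $q_\alpha,q'_\alpha$ used in a wall is below $-1$ at a belief, that wall beats every $v_P$ there and nothing is lost. So consider a belief at which all these functions are at least $-1$. Then all $\phi_\pi$ and $\phi'_\pi$ are at least $-1$ too.

We claim that $\phi_{\bar\pi}\le\phi_\pi+3$ whenever $\bar\pi$ is a proper prefix of $\pi$. Write $a,w$ and $\bar a,\bar w$ for their anchors and widths, and let $s=(a-\bar a)/w$. Then $0\le s\le\bar w/w$ and $\bar w\ge2w$. Since $q_\alpha$ is a monic quadratic in $\alpha$,
$$q_{\bar a}=(1+s)\,q_a-s\,q_{a+w}+s(s+1)w^2 .$$
Divide by $\bar w^2$. The first term becomes $\lambda\phi_\pi$ with $0<\lambda\le3/4$, which is at most $\phi_\pi+1$. The second is at most $1/2$ and the third at most $3/2$. This proves the claim, and the same holds for $\phi'$.

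Hence, if $P\in L_{i-1}$ is contained in $\bar P\in H_i$, then $v_P\le v_{\bar P}+K+6$. If $P\in L_j$, then $v_P\le2$, which is at most $\epsilon$ above the floor. The kept set is therefore $\epsilon$-parsimonious.

*Part 2.* For a point $(x,y)\in L_0$, take the belief with
$$(X_1,X_2,Y_1,Y_2)=(a_x,a_x^2,a_y,a_y^2).$$
It exists because each of $b_1,\dots,b_4$ lies in $[0,1/4]$. At this belief $q_\alpha=(a_x-\alpha)^2$ and $q'_\alpha=(a_y-\alpha)^2$.

The point's own vector has value $jK$. A $\sigma\epsilon$-parsimonious set must therefore contain a vector of value at least $jK-\sigma\epsilon>-K$. The floor and walls have value at most $-K$. By (3), a rectangle that misses the point has value at most $jK-(\Gamma-1)^2\le-K$. So the set contains the vector of a rectangle that covers the point.

*Magnitudes.* Every width divides $w_0=\Gamma^\ell M\le M^{1+\log\Gamma}$. Multiplying all vectors and $\epsilon$ by $w_0^2$ gives integers bounded by a polynomial in $w_0$. The walls alone ensure $|U|\ge M$. ■

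### 5.2 Hardness of Pruning

**Proposition 7** *The following hold for five states.*

*(a) For all constants $\sigma,\rho\ge1$, it is NP-hard to distinguish $\mathrm{opt}(\epsilon)\le m$ from $\mathrm{opt}(\sigma\epsilon)>\rho m$, given $U$, $\epsilon$ and $m$.*

*Suppose further that 3SAT has no bounded-error randomized algorithm running in time $2^{\mathrm{polylog}\,n}$. Fix $0<\delta<1$.*

*(b) For fixed $j\ge1$ and fixed $\sigma<j+1$, there is no $(\sigma,(\log^{(j)}N)^{1-\delta})$-pruner.*

*(c) For constant $\rho$, there is no $((1-\delta)\log^*N,\rho)$-pruner.*

*Parts (a) and (b) hold even when $\epsilon$ and all entries are integers of magnitude polynomial in $N$.*

**Proof.** We may assume $\sigma\ge1$. Apply Proposition 6 to $\mathcal T_j$, with $\beta\ge4^j$ and $\sigma<j+1$. Then $N=O(M_j^2)$, and
$$\begin{aligned}
\text{satisfiable}&\ \Longrightarrow\ \mathrm{opt}(\epsilon)\le(2c_04^j+9)M_j,\\
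\text{unsatisfiable}&\ \Longrightarrow\ \mathrm{opt}(\sigma\epsilon)>\beta M_j/2 .
\end{aligned}\tag{4}$$
The ratio between the two bounds is $\Omega(\beta/4^j)$. A pruner with error factor $\sigma$ and a smaller size factor decides satisfiability. It remains to choose $j$ and $\beta$.

*Part (a).* Take $j=\lfloor\sigma\rfloor$ and a sufficiently large constant $\beta$. Every $k_t$ is then constant, so the reduction takes polynomial time.

*Growth estimates.* By (1),
$$k_t\le\log D_{t+1}=O(D_t\log^2D_t).$$
For $\beta$ above an absolute constant, this implies
$$\log(D_{t+1}^2)\le D_t^2.\tag{5}$$

Suppose $D_j\le n$. Then $j\le\log^*n$, $k_{j-1}\le\log n$, and $k_t\le\log\log n$ for $t\le j-2$. By (1) and Fact 1,
$$\log M_{t+1}\le2k_t\log M_t+O(\log k_t\cdot\log n).\tag{6}$$
Each step thus multiplies $\log M_t+\log n$ by $O(k_t)$. Since $M_0=D_0\le n$, we obtain $\log M_j=O(\log^3n)$. So the reduction takes quasi-polynomial time whenever $D_j\le n$.

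*Part (b).* Increase $\beta$ from $4^j$, stopping just before $D_j$ exceeds $n$. This $\beta$ tends to infinity with $n$. Applying (5) to the parameter $\beta+1$, for which $D_j>n$, gives
$$\log^{(j)}n\le2\log D_1=O(\beta\log^2\beta).$$
If $j\ge2$, then $\log^{(j)}N=O(\log^{(j)}n)$, because $\log N=O(\log^3n)$. If $j=1$, then (6) gives $\log N=O(\log n\log\log n)$. In both cases $\log^{(j)}N\le\beta^{1+o(1)}$. Hence $(\log^{(j)}N)^{1-\delta}=o(\beta)$, which is below the ratio in (4).

*Part (c).* Take $j=\lceil(1-\delta/2)\log^*n\rceil$ and $\beta=8^j$. By (5),
$$\log^*D_j\le j+\log^*(16\beta^2)=j+o(j).$$
This is less than $\log^*n$ for large $n$, so $D_j\le n$. Then $\log^*N\le\log^*n+1$, and so $(1-\delta)\log^*N\le j$. Apply (4) with $\sigma=j$. Its ratio $\Omega(2^j)$ eventually exceeds $\rho$. ■

Allowing a planner to invent new vectors does not avoid these bounds. Suppose a set $W$ satisfies $U(b)-\sigma\epsilon\le W(b)\le U(b)$ on $\Delta$. For each $w\in W$, the convex sets $\{b\in\Delta:u\cdot b<w\cdot b\}$, for $u\in U$, have no common point. By Helly's theorem, at most five of them already have none. Replacing $w$ by the corresponding vectors shows that $\mathrm{opt}(\sigma\epsilon)\le5|W|$. The gap in (4) shrinks only by a factor of five.

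### 5.3 Pareto Sets

Multiobjective optimization uses a coordinatewise notion of approximation. A subset $V\subseteq U$ has *coordinatewise error* $\epsilon$ if every $u\in U$ has some $v\in V$ with $v\ge u-\epsilon\mathbf 1$.

**Proposition 8** *The hardness claims (a)–(c) of Proposition 7 also hold for coordinatewise error in five dimensions.*

**Proof.** Number the columns and rows from 1 to $M$ in lexicographic order. Each rectangle becomes a product $[l,r]\times[l',r']$. With $\Gamma=j+1$, give a rectangle of $L_i$ the vector
$$(j-i,\,-\Gamma l,\,\Gamma r,\,-\Gamma l',\,\Gamma r'),$$
and add the floor $(-1,0,\Gamma M,0,\Gamma M)$.

The floor together with $H_1,\dots,H_j$ has coordinatewise error 1. Conversely, suppose a vector approximates a point's vector with error below $j+1$. The first coordinate shows that it is not the floor. The other four show that its rectangle contains the point. So (4) holds with $\epsilon=1$, and the same parameter choices apply. ■

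Replacing each entry $x$ by $2^x$ gives the corresponding statement for multiplicative approximation of a Pareto set.

## 6 Related Work

Exact pruning is the main subroutine of incremental pruning [Cassandra *et al.*, 1997], which EVA relaxes. The relaxed problem is a form of polytope approximation, for which reweighting gives size factor $O(d\log\mathrm{opt})$ [Clarkson, 1993; Brönnimann and Goodrich, 1995]. For regret minimizing sets, Agarwal *et al.* [2017] allow twice the error and obtain a logarithmic size factor. For convex hulls in the unit ball, Blum *et al.* [2016] obtain error $O(\epsilon^{1/3})$ with size factor $O(\epsilon^{-2/3})$. With three states, pruning is a hitting set problem for halfspaces in $\mathbb R^3$, which has an approximation scheme [Mustafa and Ray, 2010].

Hardness results for geometric covering include APX-hardness for rectangles [Chan and Grant, 2014], hardness for hitting halfspaces in $\mathbb R^6$ [Elbassioni *et al.*, 2026], and hardness within every constant for hitting lines [Das *et al.*, 2027]. These concern a fixed incidence relation, whereas our algorithms may relax the error. Proposition 1 shows that this changes the problem, since no nearly logarithmic lower bound can survive a doubling of $\epsilon$.

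The closest work concerns asymmetric $k$-center. Repeatedly covering one's own solution is the idea behind the $O(\log^*n)$ algorithm of Panigrahy and Vishwanathan [1998]. Proposition 1 combines it with Clarkson's reweighting and the sampling lemma for linear programs [Gärtner and Welzl, 2001]. Layering hard covering problems beneath a single root is due to Chuzhoy *et al.* [2005]. The contribution here is to realize such layers in fixed dimension.

Vassilvitskii and Yannakakis [2005] connected asymmetric $k$-center to the choice of $k$ Pareto points. Diakonikolas and Yannakakis [2009] approximate the logarithm of the best ratio within a constant for three objectives, and within $O(\log^*k)$ for any fixed number. They point out that the $\log^*$ hardness does not cover fixed dimension. Under our complexity assumption, Proposition 8 shows that their bound has the right order from five objectives onward.

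Several ingredients of the tower are borrowed. Rectangles defined by opposing digit prefixes appear in the $\epsilon$-net lower bounds of Pach and Tardos [2013], and our routes are paths in a butterfly network. Reducing label cover to covering goes back to Lund and Yannakakis [1994]. Proposition 3 is a standard disperser construction, and the use of dispersers to widen hardness gaps appears in [Umans, 1999].

## 7 Summary

Error bounded pruning cannot be made both efficient and optimal up to constant factors in size and error, even with five states, unless NP is tractable. If NP has no randomized quasi-polynomial algorithms, the tradeoff for five states is essentially that of iterated sampling. Each additional $\epsilon$ of error takes one more logarithm of the size factor, and about $\log^*N$ such steps are needed to make it constant. Whether constant factors in both size and error are achievable with four states remains open.

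## References

[Agarwal *et al.*, 2017] P. K. Agarwal, N. Kumar, S. Sintos, and S. Suri. Efficient algorithms for k-regret minimizing sets. arXiv:1702.01446, 2017.

[Arora *et al.*, 1998] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

[Blum *et al.*, 2016] A. Blum, S. Har-Peled, and B. Raichel. Sparse approximation via generating point sets. In *SODA*, 2016.

[Brönnimann and Goodrich, 1995] H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 1995.

[Cassandra *et al.*, 1997] A. R. Cassandra, M. L. Littman, and N. L. Zhang. Incremental pruning: A simple, fast, exact method for partially observable Markov decision processes. In *UAI*, 1997.

[Chan and Grant, 2014] T. M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Computational Geometry*, 2014.

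[Chuzhoy *et al.*, 2005] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric k-center is log* n-hard to approximate. *JACM*, 2005.

[Clarkson, 1993] K. L. Clarkson. Algorithms for polytope covering and approximation. In *WADS*, 1993.

[Das *et al.*, 2027] R. Das, H. Sun, and S. Tomer. Ruling out constant-factor approximations for hitting lines and point guarding. arXiv:2612.45013, 2027.

[Diakonikolas and Yannakakis, 2009] I. Diakonikolas and M. Yannakakis. Small approximate Pareto sets for bi-objective shortest paths and other problems. *SIAM Journal on Computing*, 2009.

[Elbassioni *et al.*, 2026] K. Elbassioni, R. Gajjala, and S. Ray. Tight approximation thresholds for geometric stabbing. arXiv:2607.28062, 2026.

[Feige, 1998] U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

[Gärtner and Welzl, 2001] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

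[Lund and Yannakakis, 1994] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *JACM*, 1994.

[Mustafa and Ray, 2010] N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 2010.

[Pach and Tardos, 2013] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the AMS*, 2013.

[Panigrahy and Vishwanathan, 1998] R. Panigrahy and S. Vishwanathan. An O(log* n) approximation algorithm for the asymmetric p-center problem. *Journal of Algorithms*, 1998.

[Raz, 1998] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

[Umans, 1999] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*, 1999.

[Varakantham *et al.*, 2007] P. Varakantham, R. T. Maheswaran, T. Gupta, and M. Tambe. Towards efficient computation of error bounded solutions in POMDPs: Expected value approximation and dynamic disjunctive beliefs. In *IJCAI*, 2007.

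[Vassilvitskii and Yannakakis, 2005] S. Vassilvitskii and M. Yannakakis. Efficiently computing succinct trade-off curves. *Theoretical Computer Science*, 2005.
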